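# Timetable SGD: Optimal Parallel SGD in the Presence of Random and Non-Stationary Worker Compute Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time that parallel workers need to find an $\varepsilon$-stationary point of a smooth nonconvex function when gradient computations take random time and can be cancelled. The guarantee of MindFlayer SGD assumes that each worker draws its compute times from one fixed distribution. The known tight bounds for changing speeds assume that every gradient costs the same amount of work. We remove both restrictions: the law of a compute time may depend arbitrarily on the worker and on the starting time, and gradient variances may differ between workers.

We determine the minimax time complexity in this model, over all randomized adaptive methods, and attain it with a schedule fixed in advance. We then give a method that knows nothing about the laws. Provided that starting earlier does not delay completion, it meets the optimal deadline with probability $1-\delta$ once the batch size is inflated by $O(\delta^{-1}\log(2H/h))$, where $[h,H]$ is the range of useful timeouts. We prove that the logarithm is necessary, and that so is the factor $1/\delta$ when the range is wide.

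## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $L$-smooth and the starting point satisfies $f(x^0)-\inf f\le\Delta$. There are $n$ workers that compute unbiased stochastic gradients in parallel. The goal is to return, as early as possible, a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. In this section all variances are at most $\sigma^2$, and $S:=\max\{1,\sigma^2/\varepsilon\}$.

### 1.1 Rennala SGD

Rennala SGD (Tyurin and Richtárik, 2023) takes a step whenever $\lceil S\rceil$ gradients at the current point have arrived. It is optimal for fixed compute times. Tyurin (2025) extended this result to the *universal computation model*, where worker $i$ has speed $v_i(t)$ and each gradient costs one unit of work. The optimal time there is governed by the recursion
$$\bar t_0=0,\qquad \bar t_k=\min\Big\{t:\sum_{i=1}^n\Big\lfloor\int_{\bar t_{k-1}}^t v_i\Big\rfloor\ge S\Big\},\tag{1}$$
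evaluated at an index $k=\Theta(L\Delta/\varepsilon)$. In this model, restarting a computation never makes it finish sooner, so a single hanging computation cannot be described.

### 1.2 MindFlayer SGD

Maranjyan, Shaikh Omar and Richtárik (2025) let worker $i$ take $\tau_i+\eta_i$ seconds, where $\eta_i\in[0,\infty]$ is drawn independently from a fixed distribution. Their method, MindFlayer SGD, cancels a computation after $\tau_i+t_i$ seconds. Put $p_i=\mathbb P(\eta_i\le t_i)$ and sort the workers by $\tau_i+t_i$. Their main theorem bounds the time by
$$\frac{8L\Delta}{\varepsilon}\min_{m\in[n]}t(m),\qquad t(m)=\Big(\sum_{j=1}^m\frac{p_j}{\tau_j+t_j}\Big)^{-1}\Big(S+\sum_{j=1}^m p_j\Big).\tag{2}$$
This bound tolerates hanging computations, but it requires the distributions to be known and to stay the same throughout training.

Neither result covers a system in which computations hang at random while the load and the failure rates change. We determine the optimal time for such systems, and the cost of not knowing how they change.

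## 2 Problem Setup and Contributions

**Environments.** Fix a minimal compute time $h>0$. An *environment* is a family $F=(F_1,\dots,F_n)$ of Borel functions such that, for every $s\ge0$, $F_i(s,\cdot)$ is the distribution function of a random variable in $[s+h,\infty]$. An *attempt* is one computation of a stochastic gradient. An attempt that worker $i$ starts at time $s$ finishes by time $u$ with probability $F_i(s,u)$. We assume no regularity in $s$.

Formally, the $r$-th attempt of worker $i$ has its own independent variable $\omega_{i,r}$, uniform on $(0,1)$. Its finishing time is $\inf\{u:F_i(s,u)\ge\omega_{i,r}\}$. It *delivers* its gradient at that time unless it was cancelled earlier.

We call $F$ *consistent* if each $F_i(s,u)$ is nonincreasing in $s$. For example, bounded speeds $v_i\ge0$ and random amounts of work $Y_i$, bounded away from zero, give the consistent environment
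$$F_i(s,u)=\mathbb P\Big(Y_i\le\int_s^u v_i\Big).\tag{3}$$
The case $Y_i\equiv1$ is the model of Section 1.1, and the case $v_i\equiv1$ is that of Section 1.2.

The environment may itself be random and independent of everything else. All results then hold conditionally on $F$. This allows compute times that are correlated across workers and over time, for instance through shared outages.

**Methods.** A method is a measurable rule that sees a random seed, the clock and past deliveries. It may start an attempt at any point on an idle worker, cancel an attempt, or stop with an output $\hat x$. Stopping cancels all attempts. A method takes finitely many actions in bounded time, and deliveries precede actions taken at the same instant. As in the works above, communication is free.

**Timetables.** Worker $i$ has gradient variance at most $\sigma_i^2$. Define
$$w_i:=\min\{1,\varepsilon/\sigma_i^2\},\qquad K:=\lceil 6L\Delta/\varepsilon\rceil .$$
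A *slot* $(i,s,u)$ reserves worker $i$ during $[s,u]$, and its *value* is $w_iF_i(s,u)$. A *packing* is a finite set of slots in which slots of the same worker have disjoint interiors. Its value is the sum of the values of its slots.

An *$(N,\Lambda)$-timetable* consists of times $0=T_0<\dots<T_N$ and, inside each *window* $[T_{k-1},T_k]$, a packing $E_k$ of value at least $\Lambda$. Put
$$\mathcal T_F(N,\Lambda):=\inf\{T_N:\ (N,\Lambda)\text{-timetables}\},$$
with $\inf\emptyset=\infty$. We write $\mathcal T_F^H$ when all slots must have length at most $H$.

Our contributions are the following.

- In Section 5 we show that, in **every** environment, the minimax time lies between $\mathcal T_F(\lfloor cL\Delta/\varepsilon\rfloor,1)$ and $\mathcal T_F(\lceil6L\Delta/\varepsilon\rceil,1)$, for an absolute constant $c>0$. The lower bound covers all randomized methods, including those that know $F$ and cancel attempts adaptively.
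- In Section 6 we give Lease SGD, which does not know $F$. In every consistent environment, with probability at least $1-\delta$, it stops by time
$$\mathcal T_F^H\big(O(K+\ln\tfrac1\delta),\ O(\delta^{-1}\ln\tfrac{2H}{h})\big).$$
- Also in Section 6, we prove that the logarithmic overhead is unavoidable, even with one worker. For large $H/h$, the dependence on the failure probability must be $1/\delta$ and cannot be improved to $\ln(1/\delta)$.
- In Section 7 we recover (1) and (2) as special cases.

## 3 Related Work

The closest works are those of Maranjyan, Shaikh Omar and Richtárik (2025), who list worker-dependent variances as future work, and Tyurin (2025), whose recursion (1) our windows generalize. Ringmaster ASGD (Maranjyan, Tyurin and Richtárik, 2025) is also optimal in the universal computation model. Begunov and Tyurin (2026) prove a lower bound for stationary sub-exponential times and zero-respecting methods that never cancel a computation. Begunov et al. (2026) study how to split a batch among workers with non-stationary processing times.

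Restarts for a fixed runtime distribution were analyzed by Luby, Sinclair and Zuckerman (1993); see also Scaman (2023) and Ashur and Har-Peled (2025). The idea of giving equal time to all timeout scales comes from Luby et al., as does the logarithmic cost of not knowing the distribution when one success is needed. Our consistency condition is that of Wellman, Ford and Larson (1995) for travel times. Poisson families of intervals like ours appear in Mandelbrot (1972).

Our lower bounds use the hard function of Carmon et al. (2020) and the oracle of Arjevani et al. (2023), and adapt the random rotation argument of these papers to asynchronous attempts. We also use Gallai's classical argument for piercing intervals. Lemma B.2 bounds an adaptivity gap, in the spirit of Dean, Goemans and Vondrák (2008). The weights $w_i$ are the usual inverse-variance weights, capped at one.

## 4 Motivation and Single Device Case

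Consider one device that slows down over time. An attempt started at time $s$ hangs with probability $1/2$ and otherwise takes $s+1$ seconds. Thus $F_1(s,u)=\frac12\mathbf 1\{u\ge2s+1\}$, which is consistent.

**Proposition 4.1.** *In this environment, a method that runs every attempt until it finishes or reaches one fixed timeout $t\in(0,\infty]$ receives at most one gradient in expectation over its whole run. However, $\mathcal T_F(K,1)<\infty$.*

*Proof.* The number of attempts before the first hanging one has mean at most $1$. The hanging attempt lasts $t$ seconds. Every later attempt therefore starts at some $s\ge t$ and needs at least $s+1>t$ seconds. On the other hand, each slot $(1,2^j-1,2^{j+1}-1)$, $j\ge0$, has value $w_1/2$. ∎

So timeouts have to change with the environment. This is harder when the environment is unknown. A device may need long attempts in one period and offer a short burst of fast ones in another, and a single long attempt that hangs can cover the whole burst. To meet its deadline with probability $1-\delta$, a method can then spend only an $O(\delta)$ fraction of its time in long attempts. It must also divide this fraction among logarithmically many scales. Section 6 turns this intuition into matching bounds.

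## 5 Timetable SGD

**Algorithm 1 (Timetable SGD).** The input is $x^0$ and a $(K,1)$-timetable. Let $V_k\ge1$ be the value of $E_k$. For $k=1,\dots,K$:

1. For each slot $e=(i,s,u)\in E_k$, worker $i$ starts an attempt at $x^{k-1}$ at time $s$, and cancels it at time $u$ if it is unfinished. Let $I_e$ indicate delivery, and let $g_e$ be the gradient.
2. At time $T_k$, set
$$g^k=\frac1{V_k}\sum_{e=(i,s,u)\in E_k}w_iI_eg_e,\qquad x^k=x^{k-1}-\frac{g^k}{3L}.$$

Return $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

Normalizing by the expected batch is the device used in MindFlayer SGD.

### 5.1 Theoretical Analysis

An *instance* is a function and a family of oracles satisfying the following assumptions.

**Assumption 5.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 5.2.** $f(x^0)-\inf f\le\Delta$.

**Assumption 5.3.** An attempt of worker $i$ at $x$ computes $g_i(x;\xi)$, where $\xi$ is a fresh sample, independent of all other randomness. Moreover, $\mathbb E g_i(x;\xi)=\nabla f(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla f(x)\|^2\le\sigma_i^2$.

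#### 5.1.1 Convergence Theory

**Theorem 5.4** (Proof in Appendix A). *For every environment, instance and $(K,1)$-timetable, Algorithm 1 stops at time $T_K$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.*

#### 5.1.2 Time Complexity

A general method may reuse a worker that finishes early, or cancel one worker in reaction to another. The next theorem shows that such freedom gains only a constant factor in the number of windows.

**Theorem 5.5** (Proof in Appendix B). *Let $c=10^{-10}$ and suppose that $N:=\lfloor cL\Delta/\varepsilon\rfloor\ge1$. Fix any environment $F$, any $\sigma_1,\dots,\sigma_n\ge0$ and any $T<\mathcal T_F(N,1)$. There is a dimension $d$ such that, for every method that stops by time $T$, some instance on $\mathbb R^d$ gives*
$$\mathbb P\big(\|\nabla f(\hat x)\|^2>4\varepsilon\big)\ge\tfrac34 .$$
*Consequently, the infimum $T^\star$ of the times by which $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ can be guaranteed on all instances satisfies*
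$$\mathcal T_F\big(\lfloor cL\Delta/\varepsilon\rfloor,1\big)\ \le\ T^\star\ \le\ \mathcal T_F\big(\lceil6L\Delta/\varepsilon\rceil,1\big).$$

As in Tyurin (2025), the constants appear in the index. An arbitrary environment can separate two consecutive windows by an outage of any length, so they cannot simply be moved in front of $\mathcal T_F$.

## 6 Lease SGD for Unknown Environments

We now replace the timetable by a random schedule that does not depend on $F$. Fix $\delta\in(0,1)$ and a nonincreasing function $\pi:[h,\infty)\to[0,\infty)$ with $\int_h^\infty\pi(\ell)\,d\ell/\ell\le1$. Two useful choices are
$$\pi_1(\ell)=\frac{\mathbf 1\{\ell\le2H\}}{\ln(2H/h)},\qquad \pi_2(\ell)=\frac1{\ln^2(e\ell/h)}.$$

**Algorithm 2 (Lease SGD).** Each worker independently draws a Poisson process of *candidate* intervals $[a,a+\ell]$, with $a\in\mathbb R$, $\ell\ge h$ and intensity
$$\frac{\delta}{32}\,\frac{\pi(\ell)}{\ell^2}\,da\,d\ell .$$
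Candidates are intersected with $[0,\infty)$, and empty ones are dropped. A candidate is a *lease* if its left endpoint lies in no other candidate of the same worker. For rounds $k=1,\dots,K$:

1. A worker starts an attempt at $x^{k-1}$ when one of its leases begins. It also does so at the beginning of the round if a lease is in progress. An unfinished attempt is cancelled when its lease ends.
2. The round ends when the weights $w_i$ of the gradients delivered in it reach a sum $B_k\ge1$. All running attempts are then cancelled.
3. Set $g^k=B_k^{-1}\sum w_ig$, summing over these gradients, and $x^k=x^{k-1}-g^k/(3L)$.

Return $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

The leases of a worker are disjoint, because one of any two intersecting intervals contains the left endpoint of the other. Almost surely, only finitely many candidates meet any bounded interval.

To state a guarantee for every environment, define
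$$\underline F_i(s,u):=\inf\{F_i(s',u):\ \max\{0,2s-u\}\le s'\le s\}.$$
This is the success probability of a slot whose attempt may start up to one slot length early. Timetables for $\underline F$ use the values $w_i\underline F_i(s,u)$. If $F$ is consistent, then $\underline F=F$.

**Theorem 6.1** (Proof in Appendix C). *Fix any environment and instance. Let $H\ge h$ satisfy $\pi(2H)>0$, and put*
$$N=8\max\{K,\lceil\ln(2/\delta)\rceil\},\qquad \Lambda=\frac{6144}{\delta\,\pi(2H)}.$$
*If $\mathcal T^H_{\underline F}(N,\Lambda)$ is finite, Algorithm 2 stops by that time with probability at least $1-\delta$. Conditionally on any realization of the leases and of $(\omega_{i,r})$ for which it stops, $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.*

With $\pi_1$ we get $\Lambda=6144\,\delta^{-1}\ln(2H/h)$. With $\pi_2$ the method does not need $H$, and the bound holds for every $H$ with $\Lambda=6144\,\delta^{-1}\ln^2(2eH/h)$. The overhead depends neither on $n$ nor on how often the laws change. For $\delta\ge2e^{-K}$ the number of windows is $8K$, so only the batch is inflated.

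One cannot replace $\underline F$ by $F$ in general. Suppose that attempts started at times in $\zeta+h\mathbb N_0$ take $h$ seconds and all others hang, where $\zeta$ is uniform on $[0,h]$. Then $\mathcal T_F$ is finite, but a method that does not know $\zeta$ almost surely receives no gradient.

The next theorem shows that the overhead cannot be avoided, however it is divided between $N$ and $\Lambda$.

**Theorem 6.2** (Proof in Appendix D). *There is an absolute constant $c'>0$ with the following property. Let $n=1$, $L\Delta/\varepsilon\ge29760$, $H\ge h$, $0<\delta\le1/4$, $N\in\mathbb N$ and $\Lambda\ge1$. Consider a method that knows all parameters but not $F$. Suppose that, in every consistent environment and on every instance of every dimension,*

*(i) it stops by time $\mathcal T_F^H(N,\Lambda)$ with probability at least $1-\delta$, whenever this time is finite;*

*(ii) $\mathbb E\big[\|\nabla f(\hat x)\|^2\,\mathbf 1\{\text{it stops}\}\big]\le\varepsilon$.*

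*Then $N\Lambda\ge c'K\ln(2H/h)$. If moreover $H/h\ge(K/(\delta w_1))^4$, then*
$$N\Lambda\ \ge\ c'\,\frac{K}{\delta}\,\ln\frac{2H}{h}.$$

Thus the product $N\Lambda$ attained by Lease SGD with $\pi_1$ is optimal up to a constant in two regimes: for constant $\delta$ and every $H/h$, and for every $\delta\in[2e^{-K},1/4]$ when $H/h\ge(K/(\delta w_1))^4$.

## 7 Comparing to MindFlayer SGD and Rennala SGD

In this section $\sigma_i=\sigma$, so $w_i=1/S$.

**Stationary laws.** In the model of Section 1.2, a window of length $t(m)$ holds $\lfloor t(m)/(\tau_j+t_j)\rfloor$ slots of length $\tau_j+t_j$ for each worker $j\le m$. Their value is at least
$$\frac1S\sum_{j=1}^mp_j\Big(\frac{t(m)}{\tau_j+t_j}-1\Big)=1 .$$
Theorem 5.4 therefore gives the time $K\min_mt(m)$. This implies (2), since $K\le8L\Delta/\varepsilon$ when $\varepsilon\le2L\Delta$, and otherwise $x^0$ is already $\varepsilon$-stationary.

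**Changing laws.** Suppose that time consists of phases of lengths $P_1,P_2,\dots$, with stationary laws inside each phase. Let $t_a^\star$ be the value of $\min_mt(m)$ for timeouts tuned to phase $a$. By the same computation, Timetable SGD finishes by the end of phase $A$ whenever $\sum_{a\le A}\lfloor P_a/t_a^\star\rfloor\ge K$. The bound (2) does not apply to changing laws, and by Proposition 4.1 MindFlayer SGD can fail under such laws for every choice of its timeout.

**Deterministic work.** In (3) with $Y_i\equiv1$, the best packing in $[a,b]$ has value $\frac1S\sum_i\lfloor\int_a^bv_i\rfloor$. Hence $\mathcal T_F(k,1)=\bar t_k$, and we recover (1). The lower bound of Tyurin (2025) is stated for zero-respecting methods and has a factor $1/2$ in front of the time. Theorem 5.5 needs neither. In that model Rennala SGD is optimal without knowing the speeds. Theorem 6.2 shows that no method has this property over all consistent environments.

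## 8 Conclusion and Future Work

Timetables characterize the time complexity of parallel nonconvex stochastic optimization under arbitrary time-dependent laws of compute times. A fixed schedule is optimal when the laws are known, and Poisson leases have the optimal overhead, in the regimes stated above, when the laws are unknown and consistent.

We have not optimized the constants, and Lease SGD is designed for the worst case: it leaves workers idle most of the time. The exact dependence on $\delta$ remains open for moderate $H/h$ and for exponentially small $\delta$. Communication costs, and environments that react to the method, are outside our model.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- S. Ashur, S. Har-Peled. Quickly avoiding a random catastrophe. arXiv:2503.04633, 2025.
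- G. Begunov, I. Latypov, Y. Dorn, A. Tyurin. Improved analysis of adaptive task allocation and non-stationary processing times. arXiv:2610.18265, 2026.
- G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- B. Dean, M. Goemans, J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Math. Oper. Res.*, 2008.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.
- B. Mandelbrot. Renewal sets and random cutouts. *Z. Wahrsch. Verw. Gebiete*, 1972.
- A. Maranjyan, O. Shaikh Omar, P. Richtárik. MindFlayer SGD: efficient parallel SGD in the presence of heterogeneous and random worker compute times. *UAI*, 2025. arXiv:2410.04285.
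- A. Maranjyan, A. Tyurin, P. Richtárik. Ringmaster ASGD: the first asynchronous SGD with optimal time complexity. arXiv:2501.16168, 2025.
- K. Scaman. Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities. arXiv:2304.11017, 2023.
- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025. arXiv:2408.04929.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- M. Wellman, M. Ford, K. Larson. Path planning under time-dependent uncertainty. *UAI*, 1995.

## Appendix A: The Classical SGD Bound and Proof of Theorem 5.4

The following estimate is standard (Ghadimi and Lan, 2013).

**Lemma A.1.** *Let $x^k=x^{k-1}-g^k/(3L)$. Suppose that, given the past, $g^k$ has mean $\nabla f(x^{k-1})$ and second moment at most $2\|\nabla f(x^{k-1})\|^2+\varepsilon$. Then $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon$.*

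*Proof.* Smoothness gives
$$\mathbb Ef(x^k)\le\mathbb Ef(x^{k-1})-\frac2{9L}\mathbb E\|\nabla f(x^{k-1})\|^2+\frac{\varepsilon}{18L}.$$
Summing over $k$ bounds the average by $\frac{9L\Delta}{2K}+\frac\varepsilon4\le\varepsilon$. ∎

*Proof of Theorem 5.4.* Condition on the past and put $x=x^{k-1}$. The terms $w_iI_eg_e$ are independent, with means $w_iF_i(s,u)\nabla f(x)$. Hence $g^k$ is unbiased. Since $w_i\le1$ and $w_i\sigma_i^2\le\varepsilon$,
$$\mathbb E\|w_iI_eg_e\|^2\le w_iF_i(s,u)\big(\|\nabla f(x)\|^2+\varepsilon\big).$$
So the variance of $g^k$ is at most $(\|\nabla f(x)\|^2+\varepsilon)/V_k$. As $V_k\ge1$, Lemma A.1 applies. ∎

## Appendix B: Proof of Theorem 5.5

Put $D:=\lfloor L\Delta/(29760\,\varepsilon)\rfloor$ and $c_1:=8464$. We need two lemmas.

**Lemma B.1** (Proof in Appendix B.1). *Let $D\ge1$ and $T<\infty$. There is a random instance, chosen independently of the environment and the method, in which the sample of worker $i$ is a Bernoulli variable $z$ with mean $q_i\le c_1w_i$. Call an attempt* lucky *if $z=1$. For every environment and method, the following implication holds with probability at least $7/8$. If the method stops by time $T$ with $\|\nabla f(\hat x)\|^2\le4\varepsilon$, then there are $D$ delivered lucky attempts, each started no earlier than the delivery of the previous one.*

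**Lemma B.2** (Proof in Appendix B.2). *Let $C\subset[0,T]$ be finite, and suppose that every packing inside $[0,T]\setminus C$ has value at most $V$. Call an attempt* free *if it is delivered and its closed running interval lies in $[0,T]\setminus C$. For every method and instance, the expected sum of the weights $w_i$ of the free attempts is at most $4V$.*

*Proof of Theorem 5.5.*

**Step 1 (Cutting the time axis).** Let $\mathcal I$ be the family of closed intervals in $[0,T]$ that contain a packing of value at least $1$. It has no $N$ pairwise disjoint members, since their right endpoints would define an $(N,1)$-timetable ending by time $T$.

Every finite subfamily of $\mathcal I$ can be met by $N-1$ points. Indeed, repeatedly choose the smallest right endpoint and delete the intervals containing it. The intervals whose endpoints are chosen are pairwise disjoint, so at most $N-1$ points are chosen.

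For each $I\in\mathcal I$, the tuples in $[0,T]^{N-1}$ with a coordinate in $I$ form a closed set. These sets have the finite intersection property. By compactness, one set $C$ with $|C|\le N-1$ meets every member of $\mathcal I$.

A packing inside one component of $[0,T]\setminus C$ has value less than $1$, because its convex hull is a closed interval that misses $C$. There are at most $N$ components, so Lemma B.2 applies with $V=N$.

**Step 2 (Counting lucky attempts).** Use the instance of Lemma B.1. The sample of an attempt does not affect the run before delivery, so it is independent of the event that this attempt is free. The expected number of lucky free attempts is therefore at most $4c_1N$. By Markov's inequality, with probability at least $7/8$ there are fewer than $32c_1N$ of them.

Each point of $C$ belongs to at most two running intervals of the chain in Lemma B.1. Hence this chain contains at least $D-2N$ lucky free attempts. Our choice of $c$ gives $D\ge3\cdot10^5N$, and so $D-2N\ge32c_1N$. It follows that
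$$\mathbb P\big(\|\nabla f(\hat x)\|^2\le4\varepsilon\big)\le\tfrac18+\tfrac18$$
on the random instance, and therefore on some realization of it. On that realization, $\mathbb E\|\nabla f(\hat x)\|^2\ge3\varepsilon$. Together with Theorem 5.4, this gives the bounds on $T^\star$. ∎

### B.1 Proof of Lemma B.1

Let $\operatorname{prog}_\alpha(y)$ be the largest $j$ with $|y_j|>\alpha$, or $0$ if there is none. We use the function $\Psi:\mathbb R^D\to\mathbb R$ of Carmon et al. (2020). By Lemma 2 of Arjevani et al. (2023):

- **(a)** $\Psi(0)-\inf\Psi\le12D$, the gradient $\nabla\Psi$ is $152$-Lipschitz, and $\|\nabla\Psi\|_\infty\le23$.
- **(b)** $\operatorname{prog}_0(\nabla\Psi(y))\le\operatorname{prog}_{1/2}(y)+1$.
- **(c)** If $\operatorname{prog}_1(y)<D$, then $|\nabla_j\Psi(y)|>1$ for $j=\operatorname{prog}_1(y)+1$.

Steps 1 and 2 repeat the construction of these papers.

**Step 1 (The function).** Take $x^0=0$. Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $U_1,\dots,U_D$. With $R=230\sqrt D$, define
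$$a(x)=\sqrt{1+\|x\|^2/R^2},\quad\rho(x)=\frac{x}{a(x)},\quad y(x)=U^\top\rho(x),\quad\hat f(x)=\Psi(y(x))+\frac{\|x\|^2}{10}.$$
The Jacobian of $\rho$ is $M=(I-\rho\rho^\top/R^2)/a$. Its norm is at most $1/a$, and one more differentiation shows that it is $(3/R)$-Lipschitz. Thus $\nabla\hat f=MU\nabla\Psi(y)+x/5$ is Lipschitz with constant $152+0.3+0.2\le155$. Also, $\hat f(0)-\inf\hat f\le12D$.

We claim that
$$|y_D(x)|\le1\quad\Longrightarrow\quad\|\nabla\hat f(x)\|>\tfrac12.\tag{4}$$
If $\|x\|\ge R/2$, then $\|\nabla\hat f(x)\|\ge R/10-\frac2{\sqrt5}\cdot23\sqrt D>\frac12$. Otherwise $1\le a\le\sqrt5/2$ and $|\langle y,\nabla\Psi(y)\rangle|\le R^2/20$. The index $j$ from (c) has $|y_j|\le1$, so
$$|\langle U_j,\nabla\hat f(x)\rangle|=\Big|\frac1a\Big(\nabla_j\Psi(y)-\frac{y_j\langle y,\nabla\Psi(y)\rangle}{R^2}\Big)+\frac{ay_j}5\Big|\ge\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12 .$$

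Set $\lambda=620\sqrt\varepsilon/L$ and $f(\lambda x)=4\sqrt\varepsilon\,\lambda\,\hat f(x)$. Then $f$ is $L$-smooth, and its initial gap is at most $29760\,\varepsilon D/L\le\Delta$. From now on we write every point in the form $\lambda x$ and refer to it by $x$.

**Step 2 (The oracles).** Let $q_i=\min\{1,c_1\varepsilon/\sigma_i^2\}$. Obtain $G_i(y,z)$ from $\nabla\Psi(y)$ by multiplying the coordinates with index greater than $\operatorname{prog}_{1/4}(y)$ by $z/q_i$. Put
$$g_i(\lambda x;z)=4\sqrt\varepsilon\,\big(M(x)\,U\,G_i(y(x),z)+x/5\big).$$
This oracle is unbiased. By (b), at most one coordinate of $G_i$ is random. The variance is therefore at most $16\varepsilon\cdot23^2(1-q_i)/q_i\le\sigma_i^2$.

**Step 3 (Directions cannot be guessed).** For $k\in[D]$, let $\theta_k$ be the first time in $[0,T]$ at which an attempt with $\operatorname{prog}_0(G_i(y,z))\ge k$ is delivered. Put $\theta_k=\infty$ if there is none. Form a list $\mathcal L_k$ consisting of:

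1. the points of attempts delivered at times at most $\min\{\theta_k,T\}$, in order of delivery, with ties broken by worker index;
2. if $\theta_k\le T$, the points of the other attempts that started before $\theta_k$ and had not ended before $\theta_k$;
3. if $\theta_k=\infty$ and the method stops by time $T$, its output.

The list has at most $m=n(\lfloor T/h\rfloor+1)+1$ entries.

Condition on the seed, on all $\omega$ and $z$, and on the columns $U_l$ with $l\ne k$. Then $U_k$ is uniform on the unit sphere of a subspace $E$ of dimension $d-D+1$. A gradient delivered before $\theta_k$ has zero $k$-th coordinate in $G_i$. It therefore depends on $U_k$ only through the number $y_k(x)=\langle U_k,\rho(x)\rangle$. This number also determines whether a delivery triggers $\theta_k$. Hence each entry of $\mathcal L_k$ is a function of the numbers $y_k$ at the earlier entries.

Apply Gram–Schmidt to the projections onto $E$ of the vectors $\rho(x)$, $x\in\mathcal L_k$. When a projection gives no new direction, or the list has ended, add a new orthogonal unit vector by a fixed rule. This produces orthonormal $b_1,\dots,b_m\in E$ such that $b_r$ is determined by the numbers $\langle U_k,b_l\rangle$, $l<r$.

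By induction on $r$, given these numbers, the component of $U_k$ orthogonal to $b_1,\dots,b_{r-1}$ is uniform on a sphere of radius at most $1$ in the remaining subspace. So $\mathbb E\langle U_k,b_r\rangle^2\le1/(d-D-m)$. Every listed point satisfies $y_k(x)^2\le R^2\sum_r\langle U_k,b_r\rangle^2$, because $\|\rho(x)\|\le R$.

Take $d\ge D+m+128R^2mD$. By Markov's inequality and a union bound over $k$, with probability at least $7/8$,
$$|y_k(x)|\le\tfrac14\qquad\text{for all }k\in[D]\text{ and }x\in\mathcal L_k.\tag{5}$$

**Step 4 (The chain).** Assume (5), and suppose that the method stops by time $T$ with $\|\nabla f(\hat x)\|^2\le4\varepsilon$. By (4), the output has $|y_D|>1$, so it is not in $\mathcal L_D$. Thus $\theta_1\le\dots\le\theta_D\le T$.

Let $A_k$ be an attempt that triggers $\theta_k$. Its point belongs to $\mathcal L_l$ for all $l\ge k$, so it has $\operatorname{prog}_{1/4}(y)\le k-1$. Since $\operatorname{prog}_0(G_i(y,z))\ge k$, the attempt is lucky. By (b), it also has $\operatorname{prog}_{1/2}(y)=k-1$.

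For $k\ge2$ this means $|y_{k-1}|>1/2$, so the point is not in $\mathcal L_{k-1}$. Every delivered attempt that started before $\theta_{k-1}$ has its point in $\mathcal L_{k-1}$. Hence $A_k$ started no earlier than $\theta_{k-1}$, the delivery time of $A_{k-1}$. ∎

### B.2 Proof of Lemma B.2

Fix $(i,r)$ and condition on all randomness except $\omega_{i,r}$. This determines whether the $r$-th attempt of worker $i$ starts, and its starting time $s$. It also determines the time $\kappa\le\infty$ at which the attempt would be cancelled if it never finished.

Let $X$ be its finishing time. Before $X$, the actual run agrees with the run in which this attempt never finishes. So the attempt is free exactly when $X$ belongs to
$$Q=\{u\in(s,\kappa]:[s,u]\subset[0,T]\setminus C\}.$$
This set is empty or is an interval with left endpoint $s$.

Let $p$ be the conditional probability that $X\in Q$. If $p>0$, define $u^*=\min\{u:F_i(s,u)\ge p/2\}$. Then $u^*\in Q$ and $\mathbb P(X<u^*)\le p/2\le1/2$. *Record* the slot $(i,s,u^*)$ if $X\ge u^*$. The conditional expected value recorded for this attempt is at least $\frac12\cdot w_i\frac p2$.

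A recorded slot lies in $[0,T]\setminus C$ and within the actual running interval of its attempt. The slots recorded for all attempts therefore form a packing, whose value is at most $V$. Summing over $(i,r)$ and taking expectations proves the lemma. ∎

## Appendix C: Proof of Theorem 6.1

**Step 1 (Accuracy).** The leases and the variables $\omega_{i,r}$ determine which attempts deliver in each round. Condition on a realization for which the method stops. Each $g^k$ is then unbiased, with variance at most $B_k^{-2}\sum w_i^2\sigma_i^2\le\varepsilon/B_k\le\varepsilon$. Lemma A.1 gives the accuracy claim.

For the time bound, fix an $(N,\Lambda)$-timetable for $\underline F$ with slots of length at most $H$. It suffices to show that the method stops by $T_N$ with probability at least $1-\delta$, since we can then let $T_N$ decrease to the infimum. Put $\beta=\delta/32$ and $K'=N/8$. Write $v_e=w_i\underline F_i(s,u)\le1$ for $e=(i,s,u)$. Discard the slots with $v_e=0$. The remaining ones have length at least $h$.

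**Step 2 (Assigning candidates to slots).** For $e=(i,s,u)$ of length $\ell_0=u-s$, let $\mathcal R_e$ be the set of intervals that contain $[s,u]$ and have length less than $2\ell_0$. *Assign* to $e$ those candidates of worker $i$ that belong to $\mathcal R_e$ before being cut at $0$. Their number is Poisson, with mean
$$\int_{\ell_0}^{2\ell_0}\frac{\beta\pi(\ell)(\ell-\ell_0)}{\ell^2}\,d\ell\ \ge\ \beta\pi(2H)\big(\ln2-\tfrac12\big)\ \ge\ \frac{\beta\pi(2H)}6 .$$
The slot $e$ covers more than half of every interval in $\mathcal R_e$. So the sets $\mathcal R_e$ of one worker are disjoint, and all these Poisson counts are independent.

**Step 3 (Most windows receive enough leases).** Let $Z_k$ be the sum of $v_e$ over all candidates assigned to slots $e\in E_k$. Its mean satisfies $\mu_k\ge\beta\pi(2H)\Lambda/6=32$. Since $e^{-v/2}-1\le-3v/8$ for $v\in[0,1]$,
$$\mathbb P(Z_k<\mu_k/2)\le e^{\mu_k/4}\,\mathbb Ee^{-Z_k/2}\le e^{-\mu_k/8}\le e^{-4}.$$
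These events are independent. The probability that at least $N/4$ of them occur is at most $2^Ne^{-N}\le e^{-2K'}$.

Let $Z_k'$ be the part of $Z_k$ contributed by candidates that are not leases. The expected number of candidates of one worker containing a given time is $\beta\int\pi(\ell)\,d\ell/\ell\le\beta$. By the Mecke formula for Poisson processes, $\mathbb EZ_k'\le\beta\mu_k$. Markov's inequality gives $\mathbb P(Z_k'>\mu_k/4)\le4\beta$. Applied once more, it shows that at least $N/4$ of these events occur with probability at most $16\beta$.

Call window $k$ *good* if $Z_k-Z_k'\ge8$. A window in which neither of the two events occurs is good. So, except with probability $16\beta+e^{-2K'}$, at least $N/2=4K'$ windows are good.

**Step 4 (A round uses few good windows).** Condition on all candidates. Let $a_r$ be the end of round $r$, with $a_0=0$ and $a_r=\infty$ if the round is never completed. Let $\Gamma_r$ count the good windows whose left endpoint lies in $[a_{r-1},a_r)$.

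Condition further on the history up to $a_{r-1}<\infty$, and imagine continuing round $r$ forever. Every remaining lease then carries one attempt, at a starting time that is already determined. The outcomes of these attempts are independent.

Consider a lease assigned to a slot $e=(i,s,u)$ with $s\ge a_{r-1}$, and let $[a,b]$ be its uncut interval. Then $2s-u<a\le s$ and $b\ge u$. Its attempt starts at $\max\{a,a_{r-1}\}$, which lies in $[\max\{0,2s-u\},s]$. It therefore delivers by time $u$ with probability at least $\underline F_i(s,u)$.

Fix $j\ge1$ and take the first $j$ good windows that start at or after $a_{r-1}$. (If there are fewer, then $\Gamma_r<j$.) Let $B$ be the total weight delivered by their assigned leases no later than the ends of the corresponding slots. This is a sum of independent Bernoulli variables with coefficients in $[0,1]$, and $\mathbb EB\ge8j$.

If $\Gamma_r\ge j+1$, these $j$ windows end strictly before $a_r$, so $B<1$. Consequently,
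$$\mathbb P(\Gamma_r\ge j+1\mid\text{past})\le e\,\mathbb Ee^{-B}\le e^{1-8j(1-1/e)}\le e^{-4j}.$$
It follows that $\mathbb E[e^{\Gamma_r}\mid\text{past}]\le e+\sum_{j\ge1}e^{j+1-4j}\le e^2$. This bound is trivial when $a_{r-1}=\infty$. Hence
$$\mathbb P\Big(\sum_{r=1}^K\Gamma_r\ge4K'\Big)\le e^{2K-4K'}\le e^{-2K'}.$$

**Step 5 (Conclusion).** If $a_K>T_N$, every good window is counted in $\sum_{r\le K}\Gamma_r$. By Steps 3 and 4,
$$\mathbb P(a_K>T_N)\le16\beta+2e^{-2K'}\le\frac\delta2+\frac{\delta^2}2\le\delta.\qquad∎$$

## Appendix D: Proof of Theorem 6.2

Rescale time so that $h=1$, and put
$$w=w_1,\qquad J=\lfloor\log_2H\rfloor,\qquad W=N\lceil2\Lambda/w\rceil\le3N\Lambda/w .$$
Note that $J+1\ge\frac12\ln(2H)$. Also, $D\ge1$, and $D/K$ is bounded below by an absolute constant.

**Step 1 (A class of environments).** An *opportunity* is a closed interval $I$ of length at least $1$, together with a number $p_I\le1/2$. A finite set of opportunities defines the consistent environment
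$$F_1(s,u)=\max\{p_I:I\subset[s,u]\},\qquad\max\emptyset=0 .$$
An attempt with variable $\omega$ finishes as soon as it has covered an opportunity with $p_I\ge\omega$.

Given the environment and the observed run, the variable $\omega$ of an undelivered attempt is uniform on an interval of the form $(\varphi,1)$. Therefore, for such an attempt and every $p\in[0,1]$,
$$\mathbb P(\omega\le p\mid\text{environment and observed run})\le p.\tag{6}$$

**Step 2 (The base environment).** Fix $J_0\in\{0,\dots,J\}$, and let $\mathcal J=\{J_0,\dots,J\}$. Divide $(0,T]$, where $T=W2^J$, into $W$ *epochs* $((m-1)2^J,m2^J]$. For each epoch $m$, draw $j_m$ independently and uniformly from $\mathcal J$. Tile the closure of the epoch by opportunities of length $2^{j_m}$, each with $p_I=2^{j_m-J-1}$.

In each epoch the numbers $p_I$ sum to $1/2$, so the epoch contains a packing of value $w/2$. Hence $\mathcal T_F^H(N,\Lambda)\le T$.

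Run the method on the instance of Lemma B.1. By (i), (ii) and Markov's inequality, with probability at least $1/2$ it stops by time $T$ with $\|\nabla f(\hat x)\|^2\le4\varepsilon$. So with probability at least $3/8$ it receives $D$ lucky gradients. The sample of an attempt is independent of whether the attempt is delivered, and therefore
$$\tfrac38D\le c_1w\,\mathbb E[\text{number of deliveries}].\tag{7}$$

Let $\alpha_m$ be the probability of at least one delivery in epoch $m$. Deliveries occur only at right endpoints of opportunities. By (6), given the environment and the past, a delivery at the end of $I$ has probability at most $p_I$. After the first delivery in an epoch, the expected number of further ones is thus at most $1/2$. So epoch $m$ has at most $\frac32\alpha_m$ deliveries in expectation.

**Step 3 (The scale is hard to hit).** Define the *silent run* for epoch $m$ by keeping only the opportunities of earlier epochs, with the same instance, seed, samples and variables $\omega$. It does not depend on $j_m$. It agrees with the base run until the first delivery after time $(m-1)2^J$.

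For an attempt $A$ of the silent run, let $\ell_A$ be the length of the intersection of its running interval with epoch $m$. Put
$$\phi_m=2^{-J}\,\mathbb E\sum_{A:\ \ell_A\ge2^{J_0}}\ell_A\ \le\ 1 .$$
A delivery in epoch $m$ of the base run requires an attempt $A$ of the silent run with $\ell_A\ge2^{j_m}$ and $\omega_A\le2^{j_m-J-1}$. Such an attempt is undelivered in the silent run. By (6) and the independence of $j_m$,
$$\alpha_m\le\frac1{|\mathcal J|}\,\mathbb E\sum_A\ \sum_{j\in\mathcal J:\ 2^j\le\ell_A}2^{j-J-1}\le\frac{\phi_m}{|\mathcal J|}.$$
Combining this with (7) and $wW\le3N\Lambda$ gives
$$N\Lambda\cdot\max_m\phi_m\ \ge\ \frac{D\,|\mathcal J|}{12c_1}.\tag{8}$$
Taking $J_0=0$ and using $\phi_m\le1$ proves the first claim.

**Step 4 (Long attempts must be rare).** Now assume $H\ge(K/(\delta w))^4$, and take $J_0=\lceil J/2\rceil$. Then $|\mathcal J|\ge(J+1)/2$.

Suppose first that $4W>2^{J/2}$. The number $2^{(J+1)/4}$ is at least $K/(\delta w)$ and at least $(J+1)/4$. Hence
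$$N\Lambda\ge\frac{wW}3>\frac{w\,2^{J/2}}{12}\ge\frac{K(J+1)}{68\,\delta},$$
which proves the second claim in this case.

Suppose now that $4W\le2^{J/2}$. Fix $m$ and an integer $b$ such that $[b,b+W]$ lies in the closure of epoch $m$. Let $\mathcal B_b$ be the event that, in the silent run, an attempt starts no later than $b$ and runs beyond $b+W$.

Add to the silent environment the $W$ unit opportunities that tile $[b,b+W]$, each with $p_I=1/2$. The resulting *burst environment* is consistent and has $\mathcal T_F^H(N,\Lambda)\le b+W$. Run the method in it with the same randomness.

On $\mathcal B_b$, the attempt in question has $\omega>1/2$ with conditional probability at least $1/2$, by (6). In that case it cannot finish in the burst environment. The earlier attempts ended by time $b$, so the new opportunities do not affect them. The burst run then agrees with the silent run beyond time $b+W$, and the method misses its deadline. Applying (i) for each value of the instance and of $j_1,\dots,j_{m-1}$, and averaging, we obtain
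$$\mathbb P(\mathcal B_b)\le2\delta .$$

An attempt with $\ell_A\ge2^{J_0}\ge4W$ causes $\mathcal B_b$ for at least $\ell_A-W-1\ge\ell_A/2$ integers $b$. Different attempts give different integers, since there is only one worker. There are at most $2^J$ admissible values of $b$, so
$$\phi_m\le2\cdot2^{-J}\sum_b\mathbb P(\mathcal B_b)\le4\delta .$$
Substituting this into (8) gives
$$N\Lambda\ge\frac{D(J+1)}{96\,c_1\,\delta},$$
which proves the second claim. ∎
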